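\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\kstar}{\kappa^{*}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\betahat}{\hat\beta}
\newcommand{\ebar}{\bar e}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}

\title{Working correlation and the adequacy radius\\ of stepped-wedge trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an intervention effect changes with exposure time, the constant-effect analysis of a stepped-wedge trial estimates a weighted sum of exposure effects. The adequacy radius measures how much variation the analysis can tolerate as a result. We ask which estimands, and how large a radius, can be reached by changing only the working covariance. In a complete wedge the design by itself imposes no restriction: every weight vector summing to one, including that of the time-averaged effect, is reached. Time-reversal symmetry and fixed cluster effects are each compatible with this freedom, but together they restrict it. For the balanced wedge we determine exactly which estimands remain and find the largest radius, which is below $0.1345$ for any number of periods. The underlying obstruction also applies to nonlinear estimators and to designs with concurrent controls in every period. Our main result concerns mixtures of independent, exchangeable and autoregressive components, a class that contains the standard nested-exchangeable and decay models. For a balanced wedge of any length with any wait-list share, working independence has the largest radius in this class, uniquely, and the smallest bias under every concave learning curve. The ceilings previously known for exchangeable correlation therefore hold throughout the class. The known floor does not: under strong serial correlation the radius is of order $T^{-1/2}$ in the number of periods, whatever the wait-list share.
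\end{abstract}

\section{Introduction}\label{sec:intro}

Stepped-wedge trials are usually analysed by generalised least squares (GLS) with period effects and one treatment indicator \citep{hh}. If the effect depends on time since crossover, this immediate-treatment (IT) analysis estimates a weighted sum of exposure effects that can differ greatly from the time-averaged treatment effect (TATE) \citep{kenny,lee}. \citet{ha} summarised the discrepancy by an \emph{adequacy radius}. Under exchangeable correlation they proved that a balanced complete wedge with $T\ge4$ periods has a radius between $0.1194$ and $0.2604$, that the radius falls as the correlation rises, and that a wait-list increases it. They also found that two-way fixed effects (TWFE) evaluate a linear learning curve at exposure $1/2$, however long the trial. They attribute the small radius to the absence of concurrent controls at the end of the trial.

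The weights depend on the working covariance as well as on the design, and analysts now choose among many covariance models, including nested-exchangeable, discrete-time decay and proportional decay structures \citep{hooper,kasza,li}. This raises a question that the exchangeable theory leaves untouched. \emph{With the design and the constant-effect mean model held fixed, what can the IT analysis be made to estimate, and which working covariance gives the largest radius?} We give four answers.

\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \emph{A complete wedge does not determine the estimand.} Every weight vector that sums to one arises from some working covariance, so the radius can be infinite or arbitrarily small. With a wait-list the attainable weights are bounded (\cref{thm:all}).
\item \emph{The exposure $1/2$ comes from time-reversal symmetry.} In a symmetric design, every estimator that removes cluster effects and treats the two directions of time alike is centred at that point of a linear curve (\cref{thm:mirror}). For GLS in the balanced wedge we characterise the attainable weights by finitely many linear conditions and obtain the exact maximum radius (\cref{thm:spectral}).
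\item \emph{Working independence is optimal among all exchangeable and decay models.} This holds for arbitrary mixtures of such components, with or without fixed cluster effects, in balanced wedges with any $T$ and any wait-list share. Independence maximises the radius, and it minimises the bias for each concave learning curve separately (\cref{thm:main}).
\item \emph{Serial correlation can remove nearly all the benefit of a wait-list.} In the random-walk limit the radius is below $0.2329/\sqrt{T-2}$ for every wait-list share (\cref{prop:ar}).
\end{enumerate}

We rely on several known ideas. That a non-diagonal working correlation can change an estimand when covariates vary over time goes back to \citet{pepe}. The centrosymmetry of stepped-wedge estimators was studied by \citet{kf} and \citet{bowden}, and \citet{bjs} use the fact that two-way effects absorb a linear function of time since adoption. Splitting an estimator into comparisons within periods and between pairs of periods is familiar from \citet{mf} and \citet{ishimaru}. The inversion in \cref{lem:structure} is an instance of the duality between Stieltjes and complete Bernstein functions \citep{ssv}, and \citet{schied} proved a stronger, continuous-time form of its convexity statement.

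\Cref{sec:setup} fixes notation. \Cref{sec:all,sec:reversal,sec:cm} treat three classes of working covariances, and \cref{sec:discussion} discusses the results. All proofs are in Appendix~\ref{app:proofs}.

\section{Designs, model and estimands}\label{sec:setup}

\subsection{Designs and model}

There are $G$ clusters and $T=L+1\ge3$ periods, numbered $t=0,\dots,L$. A sequence is labelled by its last control period $s\in\{0,\dots,L\}$. Its treatment vector $D_s$ has entries $D_{st}=\one\{t>s\}$, and a treated cell has exposure $e=t-s$. Sequence $L$ is the wait-list. A design gives share $p_s$ to sequence $s$, and it is \emph{complete} if $p_L=0$. The balanced wedge with wait-list share $q\in[0,1)$, written $\mathcal H_T(q)$, has $p_L=q$ and
\[
p_s=\pi:=(1-q)/L\qquad(s<L).
\]
The balanced complete wedge is $\mathcal W_T=\mathcal H_T(0)$.

The mean outcome of cluster $c$ in period $t$ is
\begin{equation}\label{eq:model}
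Y_{ct}=\mu_t+D_{s(c)t}\,\theta_{t-s(c)}+\varepsilon_{ct}.
\end{equation}
The errors have mean zero and include any cluster effects. Their true covariance is unrestricted. The target is $\tau=u^\top\theta$, where $\theta=(\theta_1,\dots,\theta_L)^\top$ and $u=L^{-1}\one$.

\subsection{Analyses, exposure weights and the radius}

An IT analysis is specified by a $T\times T$ \emph{working precision} $\Omega$. For GLS with a positive definite working covariance $V$, we have $\Omega=V^{-1}$. If fixed cluster effects are also fitted, then
\begin{equation}\label{eq:fe}
\Omega=V^{-1}-\frac{V^{-1}\one\one^\top V^{-1}}{\one^\top V^{-1}\one}=\lim_{\phi\to\infty}(V+\phi\one\one^\top)^{-1}.
\end{equation}
We call this a \emph{fixed-effects precision}. These are exactly the positive semidefinite matrices with null space spanned by $\one$, since any such $\Omega$ arises from $V=(\Omega+\one\one^\top)^{-1}$. TWFE is the case $V=I$. Let $P$ reverse the order of the periods. We call $\Omega$ \emph{reversible} if $P\Omega P=\Omega$, which holds whenever $V$ is stationary.

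Put $\bar D=\sum_sp_sD_s$ and $S=\sum_sp_s(D_s-\bar D)^\top\Omega(D_s-\bar D)$. Eliminating the period effects gives $\betahat=(GS)^{-1}\sum_c(D_{s(c)}-\bar D)^\top\Omega Y_c$. Hence $\E\betahat=W^\top\theta$, with \emph{exposure weights}
\begin{equation}\label{eq:W}
W_e(\Omega)=\frac1S\sum_{s=0}^{L-e}p_s\,[\Omega(D_s-\bar D)]_{s+e},\qquad \one^\top W=1 .
\end{equation}
We use the relative adequacy radius of \citet{ha},
\[
\kstar=\frac{0.2329}{\Gamma},\qquad \Gamma^2=L\lVert W-u\rVert^2=L\lVert W\rVert^2-1 .
\]
It is the largest root-mean-square spread of $\theta$ at which a 95\% Wald interval with a correct standard error is guaranteed 90\% coverage of $\tau$. The unit is the effect for which the analysis has 80\% power.

The \emph{effective exposure} is $\ebar=\sum_eeW_e$. Applying the Cauchy--Schwarz inequality to $\ebar-T/2=\sum_e(W_e-u_e)(e-T/2)$ gives
\begin{equation}\label{eq:cs}
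\Gamma^2\ge\frac{12\,(\ebar-T/2)^2}{L^2-1},
\end{equation}
with equality exactly when $W_e$ is affine in $e$.

\section{Unrestricted working covariances}\label{sec:all}

\begin{theorem}[Attainable estimands]\label{thm:all}
Suppose that $p_s>0$ for all $s<L$.
\begin{enumerate}[label=(\roman*)]
\item If the design is complete, every $w\in\mathbb R^L$ with $\one^\top w=1$ equals $W(\Omega)$ for some reversible positive definite $\Omega$. It also equals $W(\Omega)$ for some fixed-effects precision $\Omega$.
\item If $p_L>0$, then $W(\Omega)$ is bounded over all working precisions.
\end{enumerate}
\end{theorem}

A constant-effect analysis of a complete wedge can thus be exactly unbiased for TATE, or for the long-term effect $\theta_L$. For example, in $\mathcal W_3$ an exchangeable working correlation of $-1/3$ gives $\Omega\propto I+\one\one^\top$ and $W=(1/2,1/2)$.

The reason lies in the final period, which has variation in exposure but none in treatment. Its weights must sum to zero \citep[Lemma~1]{ha}, and the theorem shows that they obey no other constraint. The construction is not a proposal for analysis, because no linear unbiased estimator of $\tau$ is more precise than correctly specified GLS with exposure-time indicators. It shows that any ceiling on the radius must come from a restriction on the working covariance.

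\section{Time reversal and fixed cluster effects}\label{sec:reversal}

By \cref{thm:all}, neither reversibility nor fixed cluster effects alone restricts the estimand. We now impose both.

\subsection{An obstruction for arbitrary estimators}

In this subsection we also allow a sequence $s=-1$, treated from period $0$, whose exposures run up to $T$. Call a design \emph{symmetric} if there is an involution $c\mapsto c^*$ of the clusters with $s(c^*)=L-1-s(c)$. For a data array define $Y^*_{ct}=Y_{c^*,L-t}$. The treatment array $D$ then satisfies $D^*=1-D$.

\begin{theorem}[Time-reversal obstruction]\label{thm:mirror}
Let the design be symmetric, and let $\varepsilon^*$ have the same distribution as $\varepsilon$. Let $\betahat$ be any estimator, linear or not, such that
\begin{enumerate}[label=(\alph*)]
\item adding $\alpha_c+\mu_t+\beta D_{ct}$ to the data adds $\beta$ to $\betahat$, for all $\alpha$, $\mu$ and $\beta$;
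\item $\betahat(Y^*)=-\betahat(Y)$ for all $Y$.
\end{enumerate}
If $\theta_e=a+b(e-\tfrac12)$, then the distribution of $\betahat$ is symmetric about $a$, whatever the slope $b$. If $\betahat$ is linear, its effective exposure is $1/2$ and its radius is less than $0.1345$.
\end{theorem}

Conditions (a) and (b) hold whenever $\betahat$ is determined uniquely by minimising, over $(\alpha,\mu,\beta)$, a function of the residual array that is unchanged by $*$. This covers least squares, robust and rank-based criteria, and the Gaussian likelihood profiled over any covariance family closed under time reversal. If $a=0$, each of these estimators is positive with probability at most $1/2$, however fast the effect grows and however large the trial.

Concurrent controls do not remove the obstruction. A balanced wedge with equal never-treated and always-treated arms, a hybrid of the kind studied by \citet{gh}, is symmetric and has concurrent controls in every period. Its TWFE radius is below $0.1345$ for all sizes of the two arms. A wait-list can lift the TWFE radius above this value because it makes the design asymmetric.

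\subsection{The exact set of estimands}

\begin{theorem}[Reversible fixed-effects analyses]\label{thm:spectral}
In $\mathcal W_T$, a vector $w$ equals $W(\Omega)$ for some reversible fixed-effects precision if and only if
\begin{equation}\label{eq:sine}
\sum_ew_e=1,\qquad \sum_ee\,w_e=\frac12,\qquad \sum_ew_e\sin\{(e-\tfrac12)\xi\}>0,
\end{equation}
where the last condition is required at each of the $L-1$ nonzero Fourier frequencies $\xi$ of the cyclic group $\mathbb Z_L$, taken between zero and one full turn. The smallest value of $\Gamma^2$ in this class is $3L^2/(L^2-1)$. It is attained, and only by the weights
\[
w^*_e=\frac1L-\frac{6(e-T/2)}{L^2-1}.
\]
\end{theorem}

The largest radius is therefore $0.130$ at $T=5$ and $0.133$ at $T=7$, against $0.123$ for TWFE in both cases. Once cluster effects are fixed, no stationary model for the remaining correlation can improve much on TWFE.

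\section{Exchangeable and decaying correlation}\label{sec:cm}

\subsection{Completely monotone covariances}

\begin{definition}
A working covariance is \emph{completely monotone} if
\[
V_{tt'}=\int_{[0,1]}\rho^{|t-t'|}\,d\Lambda(\rho)\qquad(0^0=1)
\]
for a finite nonnegative measure $\Lambda$ with $\Lambda([0,1))>0$. The class $\cM$ consists of the inverses of these matrices and their fixed-effects versions \eqref{eq:fe}.
\end{definition}

An atom of $\Lambda$ at $0$ represents sampling error and independent cluster-period effects. An atom at $1$ represents persistent cluster or individual effects, and other atoms are first-order autoregressions. At the level of equally sized cluster-periods, $\cM$ contains the exchangeable, nested-exchangeable, closed-cohort, discrete-time decay and proportional decay models \citep{hh,hooper,kasza,li}, and all sums of these covariances.

Write $k=\Omega\one$ and $\omega_{ij}=-\Omega_{ij}$ for $i\ne j$. Let $\chi_{i,j}\in\mathbb R^L$ be the indicator of the exposures $i<e\le j$.

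\begin{lemma}[Periods and pairs of periods]\label{lem:pairs}
In $\mathcal H_T(q)$, every working precision has weights $W=N/\one^\top N$, where $\one^\top N>0$ and
\begin{equation}\label{eq:N}
N=\sum_{t=0}^Lk_t(1-\pi t)\chi_{0,t}+\sum_{i<j}\omega_{ij}\{\chi_{0,j-i}-\pi(j-i)\chi_{i,j}\}.
\end{equation}
\end{lemma}

The first sum collects comparisons within a period, and the second collects differences in differences. The next lemma describes how a member of $\cM$ can weight them.

\begin{lemma}[Shape of the precision]\label{lem:structure}
Every $\Omega\in\cM$ is reversible and has the following properties:
(a) $\omega_{ij}\ge0$;
(b) $k_t$ is nonnegative and convex in $t$;
(c) $\omega_{ij}\ge\omega_{i,L-j}$ for $0\le i<j\le L/2$.
\end{lemma}

\subsection{Working independence is optimal}

\begin{theorem}[Optimality of working independence]\label{thm:main}
Consider $\mathcal H_T(q)$ with $T\ge3$ and $0\le q<1$, and let $\Omega\in\cM$.
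\begin{enumerate}[label=(\roman*)]
\item For every nondecreasing concave effect curve $\theta$,
\[
W(\Omega)^\top\theta\;\le\;W(I)^\top\theta\;\le\;\tau .
\]
Both inequalities reverse for nonincreasing convex curves.
\item We have
\[
\Gamma^2(\Omega)\;\ge\;\Gamma^2(I)+L\lVert W(\Omega)-W(I)\rVert^2,
\]
and $W(\Omega)\ne W(I)$ unless $\Omega$ is a multiple of $I$. Working independence is thus the unique maximiser of the radius in $\cM$.
\item For fixed $\Omega$, the radius is strictly increasing in $q$.
\end{enumerate}
\end{theorem}

The optimal value follows from \citet[Theorem~4]{ha} at zero correlation:
\begin{equation}\label{eq:ceiling}
\min_{\Omega\in\cM}\Gamma^2=\frac{(T-2)\{(T-3)(T+1)(1-q)^2+15(T-1)^2(1+q)^2\}}{20T\{T-2+(2T-1)q\}^2}.
\end{equation}
Their two ceilings, $\kstar<0.2604$ without a wait-list and $\kstar<0.2329\{3T/(T-2)\}^{1/2}$ with one, consequently hold on all of $\cM$.

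The theorem is not a term-by-term comparison in \eqref{eq:N}. Decaying correlation moves the within-period weights $k_t$ towards the two ends of the trial. When $q>0$, the final-period term is proportional to $u$, so that comparison is exactly unbiased for TATE. The main work of the proof is to show that the accompanying differences in differences always outweigh this gain.

\subsection{How far the radius can fall}

\begin{proposition}[Autoregressive working correlation]\label{prop:ar}
In $\mathcal H_T(q)$ with $V_{tt'}=\rho^{|t-t'|}$ and $0\le\rho<1$, the weights are proportional to
\[
(1-\rho)^2N(I)+\rho L\,\chi_{0,1}+\rho\{(1-\rho)q-\pi\}\one ,
\]
where $N(I)$ is \eqref{eq:N} at $\Omega=I$. As $\rho\to1$, $\Gamma\to L\sqrt{L-1}/(L-1+q)$.
\end{proposition}

The limit is the first-difference estimator, whose negative weights are discussed by \citet{dcdh}. Its radius tends to zero as the trial lengthens, and no wait-list multiplies it by more than $L/(L-1)$. The near-constancy of the radius in $T$ therefore does not extend from exchangeable correlation to $\cM$. \Cref{tab:radii} gives some values.

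\begin{table}[t]
\centering
\caption{Radius $\kstar$ in $\mathcal H_T(q)$, evaluated from \eqref{eq:ceiling}, Theorem~3 of \citet{ha} and \cref{prop:ar}.}
\label{tab:radii}
\small
\begin{tabular}{@{}lcccccc@{}}
\toprule
 & \multicolumn{3}{c}{$T=5$} & \multicolumn{3}{c}{$T=10$}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
Working model & $q=0$ & $1/3$ & $1/2$ & $q=0$ & $1/3$ & $1/2$\\
\midrule
Independence (maximum over $\cM$) & 0.254 & 0.388 & 0.433 & 0.259 & 0.356 & 0.388\\
TWFE & 0.123 & 0.195 & 0.232 & 0.123 & 0.178 & 0.207\\
Autoregressive, $\rho\to1$ & 0.101 & 0.112 & 0.118 & 0.073 & 0.076 & 0.078\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope of the hypotheses]\label{rem:scope}
(i) Stationarity and nonnegative correlations are not enough for \cref{thm:main}. If the only nonzero correlation is $\rho$ at lag $L$, the weights are proportional to $N(I)+q\rho^2(1-\rho^2)^{-1}\one$. For $q>0$ the radius tends to infinity as $\rho\to1$.
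(ii) Balance cannot be dropped from \cref{thm:main}(ii). Take $T=4$, $p_0=p_1=(1-q)/2$ and $p_3=q$, and let $q\to1$. Independence gives $W\propto(2,2,1)$ and $\Gamma^2=0.080$. Autoregression with $\rho=0.1$ gives $W\propto(1.82,1.71,0.90)$ and $\Gamma^2=0.077$.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Implications for design and analysis plans}

When the effect may vary with exposure time, the working covariance is part of the definition of the IT estimand. A protocol should compute the radius under the structure that will be fitted, because the exchangeable value can be optimistic for a decay model. Refitting under several structures changes the quantity being estimated as well as its standard error.

There is also no reason to search the standard families for a more tolerant analysis of a balanced wedge. Formula~\eqref{eq:ceiling} is the best they offer, and it requires only $T$ and $q$. If plausible heterogeneity exceeds the corresponding radius, the design or the mean model has to change.

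\subsection{Relation to existing work}

\citet{kenny} derived the weights of the balanced complete wedge under exchangeable correlation and examined two other random-effect structures numerically. \citet{lee} observed that independence will often be less biased than exchangeable correlation. \citet{levy} give a general matrix expression for the bias under structured covariances. The closest result is the monotonicity theorem of \citet{ha}, which uses an explicit formula for a one-parameter family. \Cref{thm:main} establishes optimality over mixtures with any number of components and orders the bias curve by curve. We know of no earlier description of the attainable estimands of the kind given in \cref{thm:all,thm:spectral}.

\subsection{Limitations}

We assume an identity link and a working covariance common to all clusters, which excludes unequal cluster sizes and random treatment effects. Except in \cref{thm:mirror}, the working covariance is treated as fixed. The matrices constructed for \cref{thm:all,thm:spectral} need not be stationary. Optimality refers to bias and to the radius at planned power: working independence can be inefficient, and it needs standard errors that allow for clustering. We do not know whether \cref{thm:main}(i) holds for unbalanced allocations.

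\subsection{Conclusion}

The small radius of a complete wedge is a joint property of the design and the working covariance. Unrestricted covariances can produce any estimand. Reversibility with fixed cluster effects holds the radius below $0.1345$, and within the exchangeable and decay families nothing improves on working independence.

\appendix
\section{Proofs}\label{app:proofs}

We write $\iota_t$ for the unit vector of period $t$ and $\Delta$ for the forward difference.

\paragraph{Proof of \cref{thm:all}.}
(i) For $f\in\mathbb R^T$ put $z_s=f^\top(D_s-\bar D)$, $s<L$. Then $z_{s-1}-z_s=f_s$ for $1\le s\le L-1$. The interior entries of $f$ can therefore be chosen to produce any $z$ with $\sum_sp_sz_s=0$. The entries $f_0$ and $f_L$ play no part, since in a complete design $D_s-\bar D$ vanishes in periods $0$ and $L$.

For the reversible construction, take $f_0=f_L=0$ and
\[
B=\iota_Lf^\top+f\iota_L^\top+M\iota_L\iota_L^\top,\qquad \Omega=\Omega_0+B+PBP,\qquad \Omega_0=I .
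\]
As $B+ff^\top/M$ is positive semidefinite, $\Omega$ is positive definite for $M>2\lVert f\rVert^2$.

For the fixed-effects construction, choose $f_0$ so that $\one^\top f=0$, put $v=\iota_L-\iota_0$, and take
\[
\Omega=\Omega_0+vf^\top+fv^\top+Mvv^\top,\qquad \Omega_0=I-\one\one^\top/T .
\]
Then $\Omega\one=0$, and $\Omega$ is positive definite on $\one^\perp$ for $M>\lVert f\rVert^2$.

In both cases $(\Omega-\Omega_0)(D_s-\bar D)$ is $z_s\iota_L$ plus a multiple of $\iota_0$. So $S$ is the same for $\Omega$ and $\Omega_0$, and \eqref{eq:W} gives $W_e(\Omega)=W_e(\Omega_0)+p_{L-e}z_{L-e}/S$. The added term is an arbitrary vector with zero sum.

(ii) All $D_s$ vanish in period $0$, so $W$ depends only on the submatrix $\Omega^\circ$ for periods $1,\dots,L$. On these coordinates $D_0,\dots,D_{L-1}$ form a basis and $D_L=0$. Hence $\sum_sp_s(D_s-\bar D)(D_s-\bar D)^\top$ has a smallest eigenvalue $\lambda>0$ there, and $S\ge\lambda\operatorname{tr}\Omega^\circ$. The sum in \eqref{eq:W} is at most $\sqrt L\operatorname{tr}\Omega^\circ$ in absolute value, so $|W_e|\le\sqrt L/\lambda$. \qed

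\paragraph{Proof of \cref{thm:mirror}.}
Let $x_{ct}=t-s(c)-\frac12$. Then $x^*=-x$, and a cell is treated exactly when $x_{ct}>0$. The treatment term of \eqref{eq:model} is $aD+b(x+|x|)/2$. Since $x$ is a period term plus a cluster term, (a) gives $\betahat(Y)-a=\betahat(Z)$ with $Z=b|x|/2+\varepsilon$. The arrays $Z$ and $Z^*$ have the same distribution, and $\betahat(Z^*)=-\betahat(Z)$ by (b). This proves the symmetry.

For a linear estimator, setting $\varepsilon=0$ gives $a+b(\ebar-\frac12)=a$, so $\ebar=1/2$. Let $H\ge2$ be the longest exposure in the design. Inequality~\eqref{eq:cs} for exposures $1,\dots,H$ gives $\Gamma^2\ge3H^2/(H^2-1)>3$, and $0.2329/\sqrt3<0.1345$. \qed

\paragraph{Proof of \cref{thm:spectral}.}
For $w$ summing to one, define $R_j=\sum_{e>j}w_e$ and $\gamma_j=R_j+R_{L-j}$ for $0\le j\le L$. Then $\gamma_0=\gamma_L=1$, and $\gamma$ is an even function on $\mathbb Z_L$. At a Fourier frequency $\xi$,
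\[
\sum_{j=0}^{L-1}\gamma_j\cos j\xi=\sum_ew_e\Big(2\sum_{j=0}^{e-1}\cos j\xi-1\Big)=\sum_ew_e\frac{\sin\{(e-\frac12)\xi\}}{\sin(\xi/2)},
\]
with value $2\sum_eew_e-1$ at $\xi=0$. The last two conditions in \eqref{eq:sine} therefore say that the circulant matrix $(\gamma_{s-s'})$ is positive semidefinite with null space spanned by $\one$.

Write $\langle x,y\rangle=x^\top\Omega y$. For $s<L$ put $y_s=D_s-\bar D$ and $b_s=\langle y_s,\bar D\rangle$, and let $n=\sum_s\langle y_s,y_s\rangle$. Under $\theta_e=\one\{e>j\}$ the treatment term of sequence $s$ is $D_{s+j}$, read as zero if $s+j\ge L$. The tail sums of $W(\Omega)$ thus satisfy
\begin{equation}\label{eq:tail}
nR_j=\sum_{s<L-j}\big(\langle y_s,y_{s+j}\rangle+b_s\big).
\end{equation}

\emph{Necessity.} We have $PD_s=\one-D_{L-1-s}$. Reversibility and $\Omega\one=0$ give $b_s=b_{L-1-s}$, and also $\sum_sb_s=0$. On adding \eqref{eq:tail} for $j$ and $L-j$, the terms $b_s$ cancel and
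\[
n\gamma_j=\sum_{s\in\mathbb Z_L}\langle y_s,y_{s+j}\rangle .
\]
The Fourier coefficient of the right side is the squared seminorm of $\sum_s\exp(\mathrm is\xi)y_s$. This vector is zero at $\xi=0$. At the other frequencies it equals $\sum_s\exp(\mathrm is\xi)D_s$, which is not a multiple of $\one$, so the coefficient is positive.

\emph{Sufficiency.} Given $w$ satisfying \eqref{eq:sine}, set $B_j=jR_j-(L-j)R_{L-j}$ and $b_s=B_s-B_{s+1}$. Since $B_0=0$ and $B_{L-j}=-B_j$, we obtain $b_s=b_{L-1-s}$ and $\sum_{s<L-j}b_s=B_j$. In particular $\sum_sb_s=0$. The vectors $\one,D_0,\dots,D_{L-1}$ are a basis of $\mathbb R^T$, so we may define $\Omega$ by
\[
\Omega\one=0,\qquad \langle D_s,D_{s'}\rangle=\gamma_{s-s'}+b_s+b_{s'}+M .
\]
This Gram matrix is positive definite for large $M$, because its restriction to zero-sum vectors is the circulant form. It is unchanged by $s\mapsto L-1-s$ in both indices, so $\Omega$ is a reversible fixed-effects precision. Averaging over indices gives $\langle y_s,y_{s'}\rangle=\gamma_{s-s'}$, $\langle y_s,\bar D\rangle=b_s$ and $n=L$. The right side of \eqref{eq:tail} is then $(L-j)\gamma_j+B_j=LR_j$, so $W(\Omega)=w$.

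\emph{The optimum.} By \eqref{eq:cs}, $\Gamma^2\ge3L^2/(L^2-1)$. Equality holds only for the affine weights with $\ebar=1/2$, which are $w^*$. At a nonzero Fourier frequency, geometric summation gives
\[
\sum_e\sin\{(e-\tfrac12)\xi\}=0,\qquad \sum_ee\sin\{(e-\tfrac12)\xi\}=-\frac{L}{2\sin(\xi/2)} .
\]
The sine sum of $w^*$ is therefore $3L/\{(L^2-1)\sin(\xi/2)\}>0$, and $w^*$ is attainable. \qed

\paragraph{Proof of \cref{lem:pairs}.}
Every symmetric matrix can be written as
\[
\Omega=\sum_tk_t\iota_t\iota_t^\top+\sum_{i<j}\omega_{ij}(\iota_j-\iota_i)(\iota_j-\iota_i)^\top .
\]
Draw $s$ from $p$, and put $X_t=D_{st}$, $Z_t=D_{st}\theta_{t-s}$ and $\Theta_t=\sum_{e\le t}\theta_e$. Then
\[
S\,W^\top\theta=\sum_tk_t\operatorname{Cov}(X_t,Z_t)+\sum_{i<j}\omega_{ij}\operatorname{Cov}(X_j-X_i,Z_j-Z_i).
\]
We have $\E X_t=\pi t$ and $\E X_tZ_t=\E Z_t=\pi\Theta_t$, so the first covariance is $\pi(1-\pi t)\Theta_t$. The difference $X_j-X_i$ is the indicator of $i\le s<j$, and $Z_i=0$ on this event. The second covariance is thus $\pi\Theta_{j-i}-\pi^2(j-i)(\Theta_j-\Theta_i)$. Hence $SW=\pi N$. \qed

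\paragraph{Proof of \cref{lem:structure}.}
Reversibility is immediate. The other properties are preserved under limits. By \eqref{eq:fe} and weak approximation of $\Lambda$, we may assume that $\Omega=V^{-1}$ and that $\Lambda$ has finitely many atoms $\rho_l$, all in $(0,1)$.

\emph{Inversion on the whole line.} Extend $V$ to a Toeplitz operator on $\ell^2(\mathbb Z)$. In the variable $\lambda=2-2\cos\xi$ its symbol is
\[
f(\lambda)=\sum_l\frac{A_l}{\lambda+(1-\rho_l)^2/\rho_l},\qquad A_l>0 .
\]
This function is strictly decreasing between its poles. It has one simple zero $-\eta_l<0$ between each two consecutive poles, and by degree it has no others. Partial fractions give
\[
\frac1{f(\lambda)}=\alpha+\beta\lambda-\sum_l\frac{B_l}{\lambda+\eta_l},\qquad \beta>0,\quad B_l=-\frac1{f'(-\eta_l)}>0 .
\]
The Fourier coefficients of $1/(\lambda+\eta_l)$ are a positive multiple of $\sigma_l^{|d|}$, where $\sigma_l\in(0,1)$ solves $(1-\sigma_l)^2/\sigma_l=\eta_l$. The inverse operator $Q$ therefore has off-diagonal entries $-J(|i-j|)$, where
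\[
J(d)=\beta\one\{d=1\}+\sum_lB_l'\sigma_l^d,\qquad B_l'>0 .
\]
This sequence is nonnegative, nonincreasing and convex on $d\ge1$. Each row of $Q$ sums to $\zeta=1/f(0)>0$.

\emph{Restriction to the trial periods.} Let $\cI=\{0,\dots,L\}$ and $\cO=\mathbb Z\setminus\cI$. Block inversion gives $\Omega=Q_{\cI\cI}-Q_{\cI\cO}Q_{\cO\cO}^{-1}Q_{\cO\cI}$. The block $Q_{\cO\cO}$ has nonpositive off-diagonal entries and is diagonally dominant with margin $\zeta$. Its Neumann series converges on $\ell^2$ and $\ell^\infty$ and shows that its inverse is entrywise nonnegative. So $H=-Q_{\cO\cO}^{-1}Q_{\cO\cI}$ is nonnegative. From $Q\one=\zeta\one$ we get $\delta:=\one-H\one=\zeta Q_{\cO\cO}^{-1}\one\ge0$ and
\begin{equation}\label{eq:trace}
\omega_{ij}=J(|i-j|)+\sum_{o\in\cO}J(|i-o|)H_{oj},\qquad k_i=\zeta+\sum_{o\in\cO}J(|i-o|)\delta_o .
\end{equation}
For each $o\in\cO$ the map $i\mapsto J(|i-o|)$ is convex on $\cI$. This proves (a) and (b).

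\emph{Reflection.} The map $i\mapsto L-i$ preserves $Q$, $\cI$ and $\cO$, so the block formula restricts to sequences that are odd under it. In the coordinates $i<L/2$, the restricted operator has entries $Q_{ij}-Q_{i,L-j}$. Since $|i-j|<L-i-j$, its off-diagonal entries lie in $[-J(|i-j|),0]$, and its diagonal entries are at least $Q_{ii}$. By the same Neumann argument its Schur complement has nonpositive off-diagonal entries. These entries are $\Omega_{ij}-\Omega_{i,L-j}=\omega_{i,L-j}-\omega_{ij}$. This proves (c) for $j<L/2$, and the case $j=L/2$ is an identity. \qed

\paragraph{Proof of \cref{thm:main}.}
Let $N^0$ and $N^1$ be the vector \eqref{eq:N} with $\pi=1/L$ and $\pi=0$, respectively. Then $N=(1-q)N^0+qN^1$. For $1\le d\le L$ put $\nu_d=k_d+\sum_{j-i=d}\omega_{ij}\ge0$. We have
\[
N^1=\sum_d\nu_d\chi_{0,d},\qquad S_1:=\one^\top N^1=\sum_d\nu_dd,\qquad S_0:=\one^\top N^0=\sum_d\nu_dd\,(1-d/L),
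\]
and $S_1\ge S_0>0$. With $W^0=N^0/S_0$ and $W^1=N^1/S_1$,
\begin{equation}\label{eq:mix}
W=(1-\Pi)W^0+\Pi W^1,\qquad \Pi=\frac{q}{q+(1-q)S_0/S_1}<1 .
\end{equation}
Steps 1 and 2 compare $W^0$ and $W^1$ with their values under independence. Step 3 compares them with each other, and Step 4 combines the comparisons.

We use the classical fact that running means preserve convexity of every order. If $M_n=(n+1)^{-1}\sum_{i=0}^nf_i$, then induction on $r$ gives
\[
\Delta^rf_n=(n+r+1)\Delta^rM_n-n\,\Delta^rM_{n-1},
\]
with the last term absent at $n=0$. Induction on $n$ then yields
\begin{equation}\label{eq:means}
\Delta^rf\ge0\quad\Longrightarrow\quad\Delta^rM\ge0 .
\end{equation}
In Steps 1 and 2, $\vartheta$ is a nonincreasing convex vector and $\Theta_d=\sum_{e\le d}\vartheta_e$, with $\Theta_0=0$. All weight vectors sum to one, so we may shift $\vartheta$ by a constant.

\medskip\noindent\emph{Step 1: $W^0(\Omega)^\top\vartheta\ge W^0(I)^\top\vartheta$.}
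Shift $\vartheta$ so that $W^0(I)^\top\vartheta=0$, that is, $\sum_t(1-t/L)\Theta_t=0$. We show that each of the two sums in \eqref{eq:N} has nonnegative inner product with $\vartheta$.

\smallskip\noindent\emph{(1a) Single periods.} For $0<t<L$ let $v_t=t(L-t)/L$ and $g_t=\frac12\{\Theta_t/t+\Theta_{L-t}/(L-t)\}$. By the symmetry of $k$, the first sum contributes $\sum_tv_tk_tg_t$, and $\sum_tv_tg_t=0$. Both $k$ and $g$ are symmetric and convex, by \cref{lem:structure}(b) and \eqref{eq:means}. They are thus nondecreasing functions of $|t-L/2|$, and Chebyshev's sum inequality gives $\sum_tv_tk_tg_t\ge0$.

\smallskip\noindent\emph{(1b) Reduction of the pairs to two blocks.} Let $h_{ij}=\chi_{0,j-i}-(j-i)\chi_{i,j}/L$, so that $h_{ii}=0$. For $0\le i\le j\le L/2$ put
\[
A_{ij}=h_{ij}+h_{L-j,L-i},\qquad B_{ij}=h_{i,L-j}+h_{j,L-i}.
\]
Group the pairs of periods by their distances $i\le j$ from the nearer end of the trial. A group with $i<j<L/2$ contributes
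\[
(\omega_{ij}-\omega_{i,L-j})A_{ij}+\omega_{i,L-j}(A_{ij}+B_{ij}).
\]
A group with $i<j=L/2$ contributes $\omega_{ij}A_{ij}$, and one with $i=j<L/2$ contributes $\frac12\omega_{i,L-i}(A_{ii}+B_{ii})$. All coefficients are nonnegative by \cref{lem:structure}. It remains to treat the blocks $A_{ij}/2$ and $(A_{ij}+B_{ij})/2$.

For either block, let $L\,C(x)$ be the sum of its first $Lx$ entries. Let $F(x)$ be the sum of the first $Lx$ entries of $W^0(I)$. Summation by parts shows that the inner product of the block with $\vartheta$ is
\[
L\sum_{e<L}\{C(e/L)-C(1)F(e/L)\}(\vartheta_e-\vartheta_{e+1}).
\]
So it is enough to prove $C\ge C(1)F$.

From \eqref{eq:N}, $W^0_e(I)=3(L-e+1)(L-e)/(L^3-L)$. With $n=L(1-x)$ this gives $F(x)=1-(n^3-n)/(L^3-L)$. We claim that
\[
F(x)\le\bar F(x):=\min(3x,\ \tfrac12+x,\ 1).
\]
The first and third bounds follow from $0\le W^0_e(I)\le3/L$. The second needs proof only for $x<1/2$, where $n\ge2$. There, with $y=1-x$, we have $1-F(x)\ge\frac34y^3\ge y-\frac12$, since $\frac34y^3-y+\frac12$ has minimum $1/18$ on $y\ge0$. We now prove $C\ge C(1)\bar F$ for both blocks, writing $a=i/L\le b=j/L\le\frac12$ and $m=b-a$.

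\smallskip\noindent\emph{(1c) The block $A_{ij}/2$.} Here $C(1)=m(1-m)\ge0$. The entries beyond $x=m$ are nonpositive, so $C(x)\ge C(1)$ for $x\ge m$. For $x\le m$ we have $x\le1-b$, so $\chi_{L-j,L-i}$ does not yet contribute, and
\[
C(x)\ge(1-m/2)x\ge3m(1-m)x .
\]
The last inequality is $(1-2m)(1-3m/2)\ge0$, which holds because $m\le1/2$.

\smallskip\noindent\emph{(1d) The block $(A_{ij}+B_{ij})/2$.} Collecting terms, this block is
\[
\chi_{0,j-i}+\chi_{0,L-i-j}-(\tfrac12-a)\chi_{i,L-i}-(\tfrac12-b)\chi_{j,L-j},
\]
and $C(1)=2b(1-b)-2a^2\in[0,2b]$. The entries beyond $x=1-a-b$ are nonpositive, so $C(x)\ge C(1)$ there. For $x\le1-a-b$, $C$ agrees with the concave function
\[
\tilde C(x)=\min(x,m)+x-(\tfrac12-a)(x-a)_+-(\tfrac12-b)(x-b)_+ .
\]
For $x\ge b$ this simplifies to $\tilde C(x)=(a+b)x+\frac12(b-a)+\frac12C(1)$. On $[b,\frac12]$ it follows that
\begin{equation}\label{eq:mid}
\tilde C(x)\ge2bx+\tfrac12C(1)\ge(\tfrac12+x)\,C(1),
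\end{equation}
and for $x\ge\frac12$ that $\tilde C(x)\ge\tilde C(\frac12)\ge C(1)$.

On $[0,b]$, concavity and $\tilde C(0)=0$ reduce the bound $\tilde C(x)\ge3xC(1)$ to the case $x=b$. If $b\le\frac14$, that case follows from \eqref{eq:mid}. If $b>\frac14$, put $r=a/b$ and $z=1-2b$. Then $b(6b-1)\ge\frac18$, and
\[
\frac{\tilde C(b)}b-3C(1)=\tfrac32z^2-\tfrac12rz+r^2b(6b-1)\ge z^2+\tfrac12(z-\tfrac r2)^2\ge0 .
\]
This completes Step 1.

\medskip\noindent\emph{Step 2: $W^1(\Omega)^\top\vartheta\ge W^1(I)^\top\vartheta$.}
Now shift $\vartheta$ so that $W^1(I)^\top\vartheta=0$, that is, $\sum_{d=0}^L\Theta_d=0$. We must prove
\[
\Phi:=\sum_tk_t\Theta_t+\sum_{i<j}\omega_{ij}\Theta_{j-i}\ge0 .
\]
As $\Phi$ is continuous in $\Omega$, we may assume the representation \eqref{eq:trace}. The sequence $\Theta$ is concave, starts at zero and sums to zero, so it is first nonnegative and then nonpositive. Thus $\Theta_L\le0$ and $K(n):=\sum_{d=0}^n\Theta_d\ge0$ for $-1\le n\le L$.

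\smallskip\noindent\emph{(2a) Two inequalities.} For any nonnegative nondecreasing $(w_i)_{i\in\cI}$ and any $j\in\cI$,
\begin{equation}\label{eq:window}
\sum_iw_i\Theta_{L-i}\ge0,\qquad \sum_iw_i\Theta_{|i-j|}\ge\sum_iw_i\Theta_i .
\end{equation}
It suffices to check $w_i=\one\{i\ge n\}$. The first sum is then $K(L-n)\ge0$. In the second inequality the right side is $-K(n-1)\le0$. For $j\ge n$ the left side is $K(j-n)+K(L-j)\ge0$. For $0\le j\le n$ it is $\sum_{i=n}^L\Theta_{i-j}$. This is concave in $j$, equals the right side at $j=0$, and is nonnegative at $j=n$, which proves \eqref{eq:window}.

\smallskip\noindent\emph{(2b) Eliminating $H$ and $\delta$.} Substitute \eqref{eq:trace} into $\Phi$. The term in $\zeta$ vanishes. In the terms containing $H$, write the sum over $i<j$ as half the sum over all $i,j$, using symmetry and $\Theta_0=0$. Then pair each $o>L$ with $L-o$, using $\delta_{L-o}=\delta_o$ and $H_{L-o,L-j}=H_{oj}$. This gives
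\[
\Phi=\sum_{d=1}^L(T-d)J(d)\Theta_d+\sum_{o>L}\sum_{i\in\cI}J(o-i)\Big\{\delta_o(\Theta_i+\Theta_{L-i})+\sum_{j\in\cI}H_{oj}\Theta_{|i-j|}\Big\}.
\]
Apply \eqref{eq:window} with $w_i=J(o-i)$, and recall that $\delta_o+\sum_jH_{oj}=1$. The double sum is at least
\[
\sum_{o>L}\sum_{i\in\cI}J(o-i)\Theta_i=\sum_{d\ge1}J(d)\sum_{i\in\cI,\ i>L-d}\Theta_i=-\sum_{d=1}^LJ(d)K(L-d).
\]
Therefore
\begin{equation}\label{eq:psi}
\Phi\ge\sum_{d=1}^LJ(d)(T-d)\Psi_d,\qquad \Psi_d:=\Theta_d-\frac{K(L-d)}{L-d+1}\quad(0\le d\le L).
\end{equation}

\smallskip\noindent\emph{(2c) One change of sign.} Convexity of $\vartheta$ means $\Delta^3\Theta\ge0$. By \eqref{eq:means}, the running mean $K(n)/(n+1)$ also has nonnegative third differences. Reversing its index and changing its sign preserves this property, so $\Delta^3\Psi\ge0$. Since $\Psi_0=0$, the ratio $\Psi_d/d$ is the running mean of the convex sequence $\Delta\Psi$. It is therefore convex on $1\le d\le L$.

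Also $\Psi_L=\Theta_L\le0$. Hence the set of $d\ge1$ with $\Psi_d\le0$ is an interval $\{d_0,\dots,L\}$. Because $J$ is nonincreasing, \eqref{eq:psi} gives
\[
\Phi\ge J(d_0)\sum_{d=1}^L(T-d)\Psi_d=J(d_0)\Big\{\sum_{d=1}^L(T-d)\Theta_d-\sum_{d=1}^L(L-d)\Theta_d\Big\}=0 .
\]

\medskip\noindent\emph{Step 3: for each $\Omega\in\cM$, the partial sums of $W^0$ are at least those of $W^1$.}
If $j-i=d$, the first $n$ entries of $\chi_{i,j}$ sum to at most $\min(n,d)$. Consequently
\[
\sum_{e\le n}W^0_e\ge\frac{\sum_d\nu_d(1-d/L)\min(n,d)}{\sum_d\nu_d(1-d/L)\,d}\ge\frac{\sum_d\nu_d\min(n,d)}{\sum_d\nu_dd}=\sum_{e\le n}W^1_e .
\]
The middle inequality is Chebyshev's, with weights $\nu_dd$ and the nonincreasing sequences $1-d/L$ and $\min(n,d)/d$. It follows that $(W^0)^\top\theta\le(W^1)^\top\theta$ for all nondecreasing $\theta$.

\medskip\noindent\emph{Step 4: conclusions.}
(i) The effective exposure of $W^1$ is $\ebar^1=\sum_d\nu_dd(d+1)/(2S_1)$, so $S_0/S_1=1-(2\ebar^1-1)/L$. Step 2 with $\vartheta_e=-e$ gives $\ebar^1(\Omega)\le\ebar^1(I)$. By \eqref{eq:mix}, $\Pi(\Omega)\le\Pi(I)$. For nondecreasing concave $\theta$ we obtain
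\begin{equation}\label{eq:chain}
W(\Omega)^\top\theta\le\{1-\Pi(\Omega)\}\,W^0(I)^\top\theta+\Pi(\Omega)\,W^1(I)^\top\theta\le W(I)^\top\theta .
\end{equation}
The first inequality uses Steps 1 and 2 with $\vartheta=-\theta$, and the second uses Step 3 at $\Omega=I$. Finally, $W_e(I)\propto\sum_{t=e}^L(1-\pi t)$ is nonincreasing and convex in $e$. Its monotonicity gives $W(I)^\top\theta\le\tau$. Replacing $\theta$ by $-\theta$ gives the reversed inequalities.

(ii) Apply (i) to $\theta=-W(I)$. This gives $W(I)^\top\{W(\Omega)-W(I)\}\ge0$, and expanding $\lVert W(\Omega)\rVert^2$ yields the stated inequality.

For uniqueness, note that $\sum_e(e-\frac12)(h_{ij})_e=\frac12(j-i)^2\{1-(i+j)/L\}$ changes sign under time reversal. The pairs therefore cancel in the effective exposure $\ebar^0$ of $W^0$. Symmetrising the single periods gives
\[
S_0(\ebar^0-\tfrac12)=\frac L4\sum_tk_tt(1-t/L)=\frac L4\Big\{S_0-\sum_{i<j}\omega_{ij}(j-i)\Big(1-\frac{j-i}L\Big)\Big\}.
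\]
If some $\omega_{ij}>0$ with $j-i<L$, then $\ebar^0(\Omega)<\ebar^0(I)$. The first inequality in \eqref{eq:chain} is then strict for $\theta_e=e$, so $W(\Omega)\ne W(I)$. Otherwise row $1$ of $\Omega$ has no nonzero off-diagonal entry. For a fixed-effects precision this would put $\iota_1$ in the null space, which is impossible. For $\Omega=V^{-1}$ it forces $V_{01}=\int\rho\,d\Lambda=0$, so $V$ is a multiple of $I$.

(iii) By \eqref{eq:mix},
\[
\lVert W\rVert^2=\lVert W^1\rVert^2+2(1-\Pi)(W^1)^\top(W^0-W^1)+(1-\Pi)^2\lVert W^0-W^1\rVert^2 .
\]
The vector $W^1$ is nonincreasing, so the inner product is nonnegative by Step 3. Since $\Pi$ is strictly increasing in $q$, it remains to show $W^0\ne W^1$. From \eqref{eq:N}, $N^0_L\le0$, whereas $N^1_L=k_L+\omega_{0L}$. If $\Omega=V^{-1}$, then $k$ is symmetric and convex with positive sum, so $k_0=k_L>0$. Passing to \eqref{eq:fe} adds the positive amount $k_0k_L/\one^\top k$ to $\omega_{0L}$. In both cases $N^1_L>0$. \qed

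\paragraph{Proof of \cref{prop:ar}.}
The matrix $(1-\rho^2)V^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and $\omega_{t,t+1}=\rho$. Its row sums are $(1-\rho)^2$, plus $\rho(1-\rho)$ in periods $0$ and $L$. Substitution in \eqref{eq:N} gives the stated vector. As $\rho\to1$ it tends to $L\chi_{0,1}-(1-q)u$. Hence $W-u\to L(\chi_{0,1}-u)/(L-1+q)$, and $L\lVert\chi_{0,1}-u\rVert^2=L-1$. \qed

\end{document}
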